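# Over-the-Air Federated Learning With Normalized Gradients: The Cost of a Reliable Output Jumps at Bias Angles of 30° and 45°

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, An, Zuo and Hu proposed an over-the-air federated learning scheme in which devices transmit normalized gradients. For smooth losses whose local gradients lie within an angle $\theta<\pi/2$ of the global one, they showed that some iterate is nearly stationary. The server receives no gradient norms, however, so it cannot read off which iterate that is. We determine, up to logarithmic factors, how many rounds any server needs to *output* an $\varepsilon$-stationary point with probability $1-\delta$. For smoothness $L$ and initial gap $\Delta$, the answer is $L\Delta\varepsilon^{-2}\delta^{-\gamma}$, where $\gamma=1$ for $\theta<\pi/6$, $\gamma=3/2$ for $\pi/6<\theta<\pi/4$, and $\gamma=2$ for $\theta>\pi/4$. The lower bounds cover all randomized server strategies. Above $\pi/4$, no strategy improves polynomially on returning a random iterate of normalized gradient descent.

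**Index Terms.** Federated learning (FL), over-the-air computation, normalized gradient, lower bounds.

## I. Introduction

Over-the-air computation lets a server receive the sum of all devices' signals in one transmission. Since transmit power is limited and gradient norms fluctuate, Fan et al. [1] let each device send its gradient divided by its norm. They control heterogeneity by an angle $\theta$ between local and global gradients. For smooth nonconvex losses and step sizes $t^{-p}$ with $1/2<p<1$, they bound the smallest gradient norm among $T$ iterates by $O(T^{-(1-p)})$.

Training must end with one model, and normalization removes the quantity that would be used to select it. The proof in [1] also bounds the average gradient norm, so the server can return a random iterate. By Markov's inequality, failure probability $\delta$ then costs about $(\varepsilon\delta)^{-2}$ rounds as $p\downarrow1/2$. This paper asks how far a better server can reduce that cost.

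### A. Related Works

When gradient norms can be estimated, validating several candidates makes the dependence on $1/\delta$ polylogarithmic under light-tailed noise [2]. Carmon et al. [3] proved the lower bound $\Omega(L\Delta/\varepsilon^2)$ for exact gradients, and Arjevani et al. [4] treated stochastic gradients. We borrow from them the randomly rotated chain and the idea of revealing each link with small probability. Their bounds do not grow as $\delta\to0$.

The closest earlier work is that of Hübler, Fatkhullin and He [5]. They bound the average gradient norm of normalized SGD with high probability. They also show that, with its standard constant step, its mean squared gradient norm can be of order $T^{-1/2}$. That lower bound concerns one algorithm.

Comparison oracles also hide gradient norms [6], [7], and the nonconvex guarantees of [6] are for one of the visited points. Lower bounds for gradients with relative error, which retain approximate norms, appear in [8] for convex problems. We are not aware of earlier results on how angular bias affects the cost of confidence.

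Our algorithms use a random probe on each step, as in [9], and Gilbert's minimum-norm update [10].

### B. Contributions and Outline

- **Two sharp thresholds:** The optimal exponent of $1/\delta$ takes the values $1$, $3/2$ and $2$, and changes at $\pi/6$ and $\pi/4$.
- **Lower bounds for every server:** The hard instances are fixed local losses that satisfy the bias assumption everywhere. They can be realized with equal data sizes and equal channel gains.
- **Faster methods below $\pi/4$:** Two server-side tests attain the exponents $1$ and $3/2$ without changing what the devices transmit.

Section II gives the model and the main theorem. Sections III and IV treat the upper and lower bounds, and Section V concludes. The lemmas are proved in the appendices.

## II. System Model

There are $K$ devices with differentiable losses $F_k:\mathbb R^N\to\mathbb R$. The global loss is $F=\sum_kp_kF_k$, where the data weights $p_k>0$ sum to one.

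**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Limited Bias).** Wherever $\nabla F\neq0$, every $\nabla F_k$ is nonzero and makes an angle at most $\theta<\pi/2$ with $\nabla F$.

Reference [1] also lists bounded local gradients and independence across devices. Our upper bounds need neither. Our hard instances are deterministic and have bounded gradients, so they satisfy both.

Round $t$ has two steps.

- **Step 1 (Broadcast):** The server sends a point $w_t$, chosen by any randomized rule from the past.
- **Step 2 (Aggregation):** After rescaling, the server receives
$$y_t=\sum_kq_k\frac{\nabla F_k(w_t)}{\|\nabla F_k(w_t)\|}+Z_t,\qquad Z_t\sim\mathcal N\Big(0,\frac\nu NI\Big).$$

The noises are independent, and a zero gradient is sent as zero. In the notation of [1], $q_k=h_kb_k/\sum_jh_jb_j\ge0$, and $\nu=N\sigma^2/(\sum_jh_jb_j)^2$ is the aggregate noise-to-signal ratio.

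Let $T^*$ be the least $T$ with the following property. For every $N$, $K$, $(p_k)$ and $(q_k)$, some $T$-round strategy outputs $\hat w$ with
$$\Pr\{\|\nabla F(\hat w)\|>\varepsilon\}\le\delta$$
for all losses satisfying Assumptions 1 and 2. Write $Q=L\Delta/\varepsilon^2$ and $\ell=\log(Q/\delta)$, and set
$$\gamma=\begin{cases}1,&0\le\theta<\pi/6&\text{(Case I)},\\ 3/2,&\pi/6<\theta<\pi/4&\text{(Case II)},\\ 2,&\pi/4<\theta<\pi/2&\text{(Case III)}.\end{cases}$$

**Theorem 1.** In each case there is $C=C(\theta)$ such that, for all $\nu>0$, $Q\ge C$ and $0<\delta\le1/C$,
$$\frac{Q\,\delta^{-\gamma}}{C\ell^{C}}\;\le\;T^*\;\le\;C(1+\nu\ell)\,Q\,\delta^{-\gamma}.$$
In Case I, the lower bound assumes in addition that $Q\ge C\ell^C$.

The additional condition still allows $\delta$ to be exponentially small in a power of $Q$. Below, $C$ may change from line to line. Both $C$ and the constants in $\ell^{O(1)}$ depend only on the angles.

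## III. Convergence Analysis

A *$\theta$-query* at $w$ returns a unit vector $\hat g(w)$ within angle $\theta$ of $\nabla F(w)$. The reply may depend on the past, and it is arbitrary if $\nabla F(w)=0$.

**Lemma 1.** Let $\theta<\theta'<\pi/2$. A procedure making at most $T$ $\theta'$-queries can be run in $CT(1+\nu\log(2T/\delta))$ rounds, with additional failure probability at most $\delta$.

*Proof:* See Appendix A.

**Algorithm 1.** Start at $w_1=0$. For $t=1,\dots,T$, choose a unit vector $d_t$, draw $\tau_t$ uniformly from $[0,1]$, and set
$$v_t=w_t-\tau_t\eta d_t,\qquad w_{t+1}=w_t-\eta d_t .$$
Unless a rule below stops the run, output $v_t$ for a uniformly random $t$.

### A. Case I: Bias Below $\pi/6$

Put $\alpha=(\pi/2-3\theta)/2$ and $\eta=\varepsilon\sin\alpha/L$, and take $d_t=\hat g(w_t)$. If $\hat g(v_t)$ makes an angle greater than $2\theta+\alpha$ with $d_t$, stop and output $w_t$.

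### B. Case II: Bias Between $\pi/6$ and $\pi/4$

Put $\alpha=(\pi/4-\theta)/2$ and $\eta=c_1\sqrt\delta\,\varepsilon/L$, where $c_1=c_1(\theta)\le\sin\alpha$ is small. Divide the steps into blocks of length $\lfloor\varepsilon\sin\alpha/(L\eta)\rfloor$.

Keep a vector $\bar g$, reset to the first reply of each block. Whenever a reply makes an angle greater than $\pi/4$ with $\bar g$, replace $\bar g$ by the shortest vector on the segment joining the two. If then $\|\bar g\|<\cos(\theta+\alpha)$, stop and output the first point of the block.

In step $t$, process the reply at $w_t$, set $d_t=\bar g/\|\bar g\|$, and then process the reply at $v_t$.

### C. Case III: Bias Above $\pi/4$

Take $d_t=\hat g(w_t)$ and $\eta=\delta\varepsilon\cos\theta/(4L)$, and never stop early.

**Lemma 2.** For $Q\ge1$ and $T=\lceil CQ\delta^{-\gamma}\rceil$, Algorithm 1 makes at most $2T$ $\theta$-queries and fails with probability at most $\delta$.

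*Proof:* See Appendix B.

The upper bound of Theorem 1 follows from Lemmas 1 and 2, applied with $\delta/2$ and an angle $\theta'>\theta$ in the same case.

## IV. Lower Bound on the Number of Rounds

### A. Construction of Hard Losses

We start from a chain whose gradient norm varies only by a polylogarithmic factor. Let $u_1,\dots,u_n\in\mathbb R^{N-1}$ be pairwise orthogonal, each of norm $0$ or $1$, and write $z_j=\langle u_j,x\rangle$. A superscript $[k]$ means that $u_j$ is replaced by $0$ for all $j>k$. Given $R$, call $x$ *$k$-regular* if $\|x\|\ge3R$, or if $|z_j|\le1/2$ for all $j>k$.

**Lemma 3.** Let $0<\alpha<1/2$ and $n=2^m\ge4$. There are numbers $1\le\Lambda\le(m/\alpha)^{O(1)}$ and $3\le R\le n^{O(1)}$, and functions $H$ and $\mu>0$ built from $(u_j)$, with the following properties.

(a) $|H(0)|\le1$ and $\mu\|\nabla H\|\le2$. The quantities $\mu$, $\|\nabla H\|$ and $\|\nabla\mu\|$ are at most $\Lambda$, and both gradients are $\Lambda$-Lipschitz.

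(b) If all $u_j$ are unit vectors, then $\|\nabla H\|\ge1/\Lambda$ and $\big|\mu\|\nabla H\|-1\big|\le\alpha$ on $\{H>-n\}$.

(c) Let $1\le k<n$ and let $x$ be $k$-regular. Then $H(x)\ge-\Lambda k$, and $(H,\mu)=(H^{[k+1]},\mu^{[k+1]})$ near $x$. If also $z_k\le2$ or $\|x\|\ge2R+1$, then $(H,\mu)=(H^{[k]},\mu^{[k]})$ near $x$.

*Proof:* See Appendix C.

We add a coordinate $s$ and build two functions. The function $G$ will be the loss, up to truncation, and $\Gamma$ will supply the direction that the server hears.

The loss has steep *ramps*, randomly shifted so that each point lies on one with probability about $\delta$. Decreasing $s$ crosses the ramps downhill. The lost height is returned on *walls*, whose normals are just over $90°$ from the $s$-axis. Lasting descent therefore requires following the chain.

The thresholds come from keeping the heard direction close to both normals.

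- In Case III the ramp normal is at $0°$, and the heard direction on the walls is at $45°$.
- In Case II the ramp normal bends to $30°$ near the walls. The heard direction is $0°$ away from the walls and $60°$ on them. The bending forces a coarser chain, but thin hidden walls make each link cost $\delta^{-1/2}$ queries.

**Lemma 4.** Under the hypotheses of Theorem 1, let $T\le Q\delta^{-\gamma}/(C\ell^C)$. For some $N$ polynomial in $Q/\delta$, there are positive numbers $L',D,\varepsilon'$ with $9L'D=Q\varepsilon'^2$, and random $C^1$ functions $G,\Gamma$ on $\mathbb R^N$, with the following properties.

(a) $G(0)\le D/2$, $\|\nabla G\|^2\le L'D$, $\nabla G$ is $L'$-Lipschitz, and $\nabla\Gamma$ is bounded.

(b) On $\{G>-D/2\}$, $\|\nabla G\|$ is bounded away from zero, $\nabla\Gamma\ne0$, and the angle between the two gradients is at most $\theta$.

(c) Consider any randomized strategy that queries $\nabla\Gamma$ at $T$ points and outputs $\hat w$. With probability at least $4\delta$, all queries and $\hat w$ lie in $\{G>-D/4\}$, and $\|\nabla G(\hat w)\|>\varepsilon'$.

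*Proof:* See Appendix D.

### B. Proof of the Lower Bound in Theorem 1

Choose a smooth nondecreasing $\beta$ that vanishes exactly on $(-\infty,-D/2]$, equals $1$ on $[-D/4,\infty)$, and has $\beta'\le8/D$. Define
$$F(w)=\int_{-\infty}^{G(w)}\beta(y)\,dy .$$
Then $0\le F$, $F(0)\le D$, and $\nabla F=\beta(G)\nabla G$ is $9L'$-Lipschitz.

For $K\ge2$ and small $\kappa>0$, set
$$F_1=\dots=F_{K-1}=\frac{\kappa\,\beta(G)^2}{1+e^{-\Gamma}},\qquad F_K=\frac{F-(1-p_K)F_1}{p_K}.$$
These average to $F$, and all their gradients vanish where $G\le-D/2$. Elsewhere, $\nabla F_1$ is a nonzero nonnegative combination of $\nabla G$ and $\nabla\Gamma$, so it is within angle $\theta$ of $\nabla F$.

By Lemma 4(a) and (b), $\|\nabla F_1\|/\|\nabla F\|\to0$ uniformly as $\kappa\to0$. Hence $F_K$ also satisfies Assumption 2 for small $\kappa$. This includes $\theta=0$, where all the gradients are parallel.

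Choose gains with $Tq_K\le\delta\sqrt{\nu/N}$, for example equal gains with $K$ large. On $\{G>-D/4\}$, the mean of $y_t$ is within $2q_K$ of $\nabla\Gamma/\|\nabla\Gamma\|$. By Pinsker's inequality, $y_t$ can be coupled with $\nabla\Gamma/\|\nabla\Gamma\|+Z_t$ except with probability $q_K\sqrt{N/\nu}$.

A server fed the latter signal is a strategy covered by Lemma 4(c). In the real system, therefore,
$$\Pr\{\|\nabla F(\hat w)\|>\varepsilon'\}\ge4\delta-\delta>\delta .$$
By averaging, this holds for some fixed instance.

Finally, replace each loss $f$ by $w\mapsto(\varepsilon/a\varepsilon')f(aw)$, where $a=L\varepsilon'/(9L'\varepsilon)$. Angles are preserved. The threshold becomes $\varepsilon$, the smoothness becomes $L$, and the gap is at most $Q\varepsilon^2/L=\Delta$. ∎

**Remark 1.** For $\theta>\pi/4$, which includes the value $\pi/3$ used in the experiments of [1], the cost $(\varepsilon\delta)^{-2}$ is optimal up to logarithms. If the server could read $\|\nabla F(w_t)\|$, normalized descent with a step of order $\varepsilon/L$ would need only $O((1+\nu\ell)Q)$ rounds. The polynomial factor in $1/\delta$ is thus due to the missing norms.

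**Remark 2.** Taking $Q$ constant shows that every $T$-round server has worst-case $\mathbb E\|\nabla F(\hat w)\|^2=\tilde\Omega(L\Delta T^{-2/3})$ in Case II and $\tilde\Omega(L\Delta T^{-1/2})$ in Case III. In Case III, the slow mean-square rate found for one method in [5] therefore applies to all methods.

**Remark 3.** The direction of $\nabla F_1$ is a valid reply to a $\theta$-query. The same three exponents therefore govern noiseless optimization from gradient directions with angular error $\theta$.

## V. Conclusion

With normalized gradients, returning a stationary point reliably is polynomially harder than visiting one. The exponent of $1/\delta$ jumps at bias angles $\pi/6$ and $\pi/4$.

At these two angles themselves, our results only place the complexity between those of the neighboring cases. The dependence on $\nu$ is not determined. The lower bound is also a worst case over dimensions and gains: it uses one device that dominates the loss but contributes little to the received signal. Systems with few devices of comparable gain may be easier.

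## Appendix A: Proof of Lemma 1

If $\nabla F(w)\ne0$, the noiseless signal lies in the convex cone of half-angle $\theta$ around $\nabla F(w)$ and has norm at least $\cos\theta$. Broadcast $w$ for $r$ rounds and normalize the average. The result is a valid $\theta'$-reply whenever the averaged noise satisfies $\|\bar Z\|\le\cos\theta\sin(\theta'-\theta)$.

We have
$$\mathbb E\,e^{r\|\bar Z\|^2/(4\nu)}=\big(1-\tfrac1{2N}\big)^{-N/2}\le\sqrt2 .$$
So some $r\le C(1+\nu\log(2T/\delta))$ gives each violation probability at most $\delta/T$. Replacing $\bar Z$ by zero at violations defines a valid oracle, which agrees with the real one with probability at least $1-\delta$. ∎

## Appendix B: Proof of Lemma 2

Suppose that, for some $c_0\in(0,1]$, the inequality
$$\langle\nabla F(w),d_t\rangle\ge c_0\|\nabla F(w)\|\tag{1}$$
holds at $w=w_t$ in every executed step, and at $w=v_t$ in all but at most $J$ steps. A step counts as executed once $d_t$ is chosen. By smoothness, (1) fails at $v_t$ by at most $2L\eta$.

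Conditionally on the past, $\eta\,\mathbb E\langle\nabla F(v_t),d_t\rangle=F(w_t)-F(w_{t+1})$. Summing over executed steps gives
$$c_0\eta\,\mathbb E\sum_t\|\nabla F(v_t)\|\le\Delta+2JL\eta^2 .$$
If all early outputs are correct, Markov's inequality yields
$$\Pr\{\text{failure}\}\le\frac{\Delta+2JL\eta^2}{c_0\eta\varepsilon T}.\tag{2}$$

We also use the following consequence of smoothness:
$$\|\nabla F(w)\|>\varepsilon,\quad\|w'-w\|\le\frac{\varepsilon\sin\alpha}L\quad\Longrightarrow\quad\angle\big(\hat g(w'),\nabla F(w)\big)\le\theta+\alpha.\tag{3}$$

*Case I.* By (3), an early output is correct. In a step that does not stop, $\nabla F(v_t)$ is zero or within $3\theta+\alpha=\pi/2-\alpha$ of $d_t$. So (2) holds with $c_0=\sin\alpha$ and $J=1$, and its right side is at most $CQ/T$.

*Case II.* The vector $\bar g$ is a convex combination of replies from the current block, so (3) shows that an early output is correct.

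Put $c_2=\cos(\theta+\alpha)>1/\sqrt2$. Before an update by a reply $\hat g$,
$$\langle\bar g,\bar g-\hat g\rangle\ge c_3:=c_2(c_2-1/\sqrt2).$$
Moving a fraction $c_3/4$ along the segment lowers $\|\bar g\|^2$ by at least $c_3^2/4$. Each block therefore has at most $4/c_3^2$ updates.

After an update that does not stop the run, minimality gives $\langle\hat g,\bar g\rangle\ge\|\bar g\|^2\ge\|\bar g\|/\sqrt2$. Thus (1) holds at $w_t$ with $c_0=\cos(\pi/4+\theta)>0$. It holds at $v_t$ unless that reply causes an update.

We may therefore take $J\le C(1+c_1\sqrt\delta\,T)$, with $C$ independent of $c_1$. The right side of (2) is at most
$$C\Big(\frac Q{c_1\sqrt\delta\,T}+c_1^2\delta+\frac1T\Big).$$
Choose $c_1$ small, and then $T$ a large multiple of $Q\delta^{-3/2}$.

*Case III.* With $c_0=\cos\theta$ and $J=T$, the right side of (2) equals $4Q/(\delta T\cos^2\theta)+\delta/2$. ∎

## Appendix C: Proof of Lemma 3

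**1) A nonsmooth chain.** Let $\lambda_j$ be the largest power of two dividing $j$. Define the binary prefixes of $i$ by $I_0=\emptyset$ and $I_i=\{i\}\cup I_{i-\lambda_i}$, as in a Fenwick tree. For indices up to $n$:

- $|I_i|\le m$;
- $I_{i+1}\setminus\{i+1\}\subseteq I_i$;
- if $j\in I_i$ and $j\le i'\le i$, then $j\in I_{i'}$.

Set $a_j=10\lambda_j$ and $t_i=2\sum_{j\le i}a_j$. Then
$$t_i-t_{i-\lambda_i}=20\lambda_i\big(1+\tfrac12\log_2\lambda_i\big)\le20m\lambda_i,\qquad 20i\le t_i\le20mi .$$

For $0\le i\le n$, let
$$f_i(z)=t_i+\operatorname{clip}_{[-3,\,a_{i+1}]}(z_{i+1})-4m\sum_{j\in I_i}(a_j-z_j)_+,$$
with the clipped term omitted for $i=n$. Put
$$f(z)=\max_if_i(z)-\|(-\mathbf 1-z)_+\| .$$
These functions are nondecreasing in every coordinate and $B$-Lipschitz, where $B=4m^2+2$. Two comparisons follow from the definitions.

(P1) If $i\ge1$, $z_i\le3$, and either $i=n$ or $z_{i+1}\le1$, then
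$$f_i-f_{i-\lambda_i}\le20m\lambda_i+4-28m\lambda_i<0 .$$

(P2) If $i<n$ and $z_{i+1}\ge a_{i+1}-1/(4m)$, then
$$f_{i+1}-f_i\ge2a_{i+1}-3-a_{i+1}-1\ge6 .$$

In particular, (P1) gives $f(0)=0$.

**2) A direction of increase.** Let $r=1/(4B)$ and $\kappa=1/(4m^2)$, and suppose $f(z)\le n+2$. We claim that there is a unit vector $v\ge0$, supported on $\{j:z_j<a_j\}$, along which $f$ increases at rate at least $\kappa$ throughout the $r$-ball around $z$.

If $\|(-\mathbf 1-z)_+\|\ge1$, take $v$ parallel to $(-\mathbf 1-z)_+$. The penalty then decreases at rate at least $1/2$ on the ball, and the maximum does not decrease.

Otherwise, all $z_j>-2$. Call $i$ *active* if $f_i(z)\ge\max_{i'}f_{i'}(z)-1$. Only active pieces can be maximal on the ball. Call $j$ a *witness* for $i$ if $z_j<a_j$ and $\partial_jf_i\ge1$ throughout the ball.

Let $i_0$ be the least active index. If $i_0=n$, then $f_n(z)\le n+3$ forces $a_n-z_n>1/(4m)$, so $n$ is a witness and we take the $n$th coordinate vector. If $i_0<n$, then (P2) shows that $i_0+1$ is a witness for $i_0$.

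For an active $i>i_0$, we have $f_i\le f_{i_0}+1$. Cancelling the common prefixes gives
$$4m\sum_{j\in I_i,\;j>i_0}(a_j-z_j)_+\ge t_i-t_{i_0}-a_{i_0+1}-4\ge6(i-i_0).$$
So some $j\in I_i$ with $j>i_0$ has $a_j-z_j\ge3(i-i_0)/(2m^2)>r$, and this $j$ is a witness for $i$. Since $a_j-z_j\le12\lambda_j$, it satisfies
$$0<j-i_0\le8m^2\lambda_j .$$

For each of the $m+1$ values of $\lambda_j$, at most $8m^2$ indices satisfy this condition. The index $i_0+1$ is among them. Thus a set of at most $16m^3$ witnesses serves all active pieces, and its normalized indicator vector proves the claim.

**3) Distant points.** Put $R=400Bn^2/\kappa$ and
$$H_0(x)=\max\{-f(z(x)),\;2B(\|x\|-R)\}.$$
This function is $2B$-Lipschitz, and $H_0(0)=0$. It equals its second branch for $\|x\|\ge2R$, whatever the $u_j$ are.

Suppose the $u_j$ are unit vectors and $H_0(x)\ge-n-1$. Only branches within $1$ of $H_0(x)$ matter on the $r$-ball around $x$.

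- If the first branch matters, step 2 supplies a descent direction $\bar v=\sum_jv_ju_j$ for it, with $\langle\bar v,x\rangle\le10n^2$.
- If the second branch matters, then $\|x\|\ge R/2$, and $-x/\|x\|$ is a descent direction for it.

If both matter, use $\bar v-\frac\kappa{2B}\frac x{\|x\|}$. The first branch decreases at rate at least $\kappa/2$. The second has derivative at most $88Bn^2/R-3\kappa/4\le-\kappa/2$. In every case, $H_0$ decreases at rate at least $\kappa/4$ along one unit vector throughout the ball.

**4) Smoothing.** We use the Lasry–Lions theorem [11], [12]: if $g$ is Lipschitz on a Hilbert space and $\tau>0$, then
$$g^\sharp(x)=\sup_y\inf_{x'}\Big\{g(x')+\frac{\|x'-y\|^2}{4\tau}-\frac{\|y-x\|^2}{2\tau}\Big\}$$
is differentiable with $(1/\tau)$-Lipschitz gradient.

If $g$ is $B'$-Lipschitz, one may restrict to $\|y-x\|\le2B'\tau$ and $\|x'-y\|\le4B'\tau$. So $g^\sharp(x)$ depends monotonically on the values of $g$ within the *radius* $r'=6B'\tau$ of $x$, and on no others. The operation fixes constants, and commutes with translations and with adding constants.

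It follows that $g^\sharp$ is $B'$-Lipschitz and that $|g^\sharp-g|\le B'r'$. Also, $g^\sharp$ inherits at $x$ any rate of decrease that $g$ has along a fixed vector on the $2r'$-ball around $x$.

Let $H=H_0^\sharp$ with radius $r/2$. Then $|H-H_0|\le1/4$, and step 3 gives $\|\nabla H\|\ge\kappa/4$ on $\{H>-n\}$ when the $u_j$ are unit vectors.

The function $1/\max\{\|\nabla H\|,\kappa/4\}$ is $m^{O(1)}$-Lipschitz. Let $\mu$ be its smoothing, with a radius $(\alpha/m)^{O(1)}\le1/8$ that makes the error at most $\alpha/(2B)$. Parts (a) and (b) follow.

**5) Locality.** Near $x$, both $H$ and $\mu$ are determined by $H_0$ on the ball of radius $1/2$ around $x$. If $\|x\|\ge2R+1$, then $H_0$ equals its second branch there, and (c) follows.

Otherwise, $k$-regularity gives $|z_j|\le1$ on that ball for all $j>k$. These coordinates do not enter the penalty, and by (P1) no piece $i>k$ is maximal. The same is true after truncation. So only $z_1,\dots,z_{k+1}$ matter, and $f\le t_k+1\le20mk+1$.

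If $z_k\le2$ at $x$, then (P1) excludes piece $k$ as well, and only $z_1,\dots,z_k$ matter. This proves (c). ∎

## Appendix D: Proof of Lemma 4

Write $w=(x,s)$. Let $n$ be the least power of two with $n\ge Q/\delta^2$, and let $(u_j)$ be a uniformly random orthonormal family. Apply Lemma 3 with a small $\alpha=\alpha(\theta)$, so that $\Lambda=\ell^{O(1)}$.

Set $c=1$ in Case I and $c=\alpha/\Lambda$ otherwise. Set $\rho=\sqrt\delta$ in Case II and $\rho=1$ otherwise.

**1) Ramps.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$, equals $1$ on $[-1/2,1/2]$, and has integral $3/2$. Put $E=c/(24\delta)$. For a width $b$ chosen below, draw $\zeta$ uniformly from $[0,b/(8\delta)]$, independently of everything else. Define $\Phi(0)=0$ and
$$\Phi'(y)=\frac c2+E\sum_{j\in\mathbb Z}\psi\Big(\frac{y-\zeta}b-\frac j{8\delta}\Big).$$
This derivative is periodic with mean $c$. For every $y$,
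$$\frac c2\le\Phi'\le2E,\qquad|\Phi''|\le\frac{CE}b,\qquad|\Phi(y)-cy|\le3Eb,\qquad\Pr_\zeta\{\Phi'(y)\ge E\}\ge8\delta.\tag{4}$$

In Case I, take $\Psi=\Gamma=H$, $G=\Phi(H)$ and $\varepsilon'=E/(2\Lambda)$. On $\{H>-n\}$, the gradients of $G$ and $\Gamma$ are parallel and $\|\nabla G\|\ge\Phi'(\Psi)/\Lambda$. Steps 2 and 3 concern the other two cases.

**2) Walls.** Fix a smooth $\chi$ supported in $[-M,M]$, where $M=M(\alpha)\ge2$, with $-\alpha\le\chi'\le1$. We require $\chi'=1$ on $[-1,1]$ and $\chi'\le0$ outside $[-2,2]$.

Put $P=\alpha c$ and $r=P/(10M)$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[-r,r]$. Define $P$-periodic functions by their values on $[-P/2,P/2]$:
$$S_*(y)=4r\chi\Big(\frac y{4r}\Big),\qquad S_0(y)=2r\chi\Big(\frac y{2r}\Big),\qquad S_k(y)=\rho r\chi\Big(\frac{y-\xi_k}{\rho r}\Big),$$
$$1+A_0'(y)=\frac{2P}{3r}\psi\Big(\frac yr\Big),\qquad1+A_k'(y)=\frac{2P}{3\rho r}\psi\Big(\frac{y-\xi_k}{\rho r}\Big),$$
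with $A_0(0)=A_k(0)=0$. The functions $S_*,S_0,S_k,A_0,A_k$ are bounded by $P$ in absolute value.

In Case III, put $\omega_k=\tilde\omega_k=0$. In Case II, take a smooth nondecreasing $\phi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
$$\varrho_k=\phi(z_k)-\sum_{j>k}\phi(z_j)-\phi(\|x\|-2R),\qquad\omega_k=\phi(4\varrho_k-1),\qquad\tilde\omega_k=\phi(4\varrho_k-2).$$
The sets $\{\varrho_k>1/2\}$ are disjoint, and $\tilde\omega_k>0$ implies $\omega_k=1$.

On $\{\varrho_k>1/2\}$ we have $\sum_{j>k}\phi(z_j)<1/2$. Moreover $\phi'^2\le C\phi$, because $\phi\ge0$ and $\phi''$ is bounded. By orthonormality, the gradients and Hessians of $\omega_k$ and $\tilde\omega_k$ are therefore bounded by an absolute constant.

Define the convex combinations
$$A(x,y)=A_0(y)+\sum_k\omega_k(x)(A_k-A_0)(y),\qquad S(x,y)=S_0(y)+\sum_k\tilde\omega_k(x)(S_k-S_0)(y).$$
Let $(\beta_1,\beta_2)=(\pi/6,\pi/3)$ in Case II and $(0,\pi/4)$ in Case III. With $W=H(x)-cs$, set
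$$\Psi=s+\tan\beta_1\cdot\mu S_*(W),\qquad\Gamma=s+\tan\beta_2\cdot\mu S(x,W),$$
$$G=W+A(x,W)+\Phi(\Psi),\qquad\varepsilon'=E/5 .$$

**3) Angles.** Work on $\{H>-n\}$. Let $e$ be the unit vector of the $s$-axis and let $v=\nabla H/\|\nabla H\|$. Write
$$\lambda=1+\partial_yA\ge0,\qquad\vartheta=\partial_yS\in[-\alpha,1],\qquad\vartheta_*=S_*'\in[-\alpha,1],$$
all evaluated at $y=W$. Lemma 3, together with $c\Lambda=\alpha$ and $P=\alpha c$, gives
$$\frac{\nabla W}{\|\nabla H\|}=v+O(\alpha),\qquad\nabla\Gamma=e+\vartheta_+\tan\beta_2\,v+O(\alpha),$$
$$\nabla G=\lambda\nabla W+\Phi'(\Psi)Y,\qquad Y=e+(\vartheta_*)_+\tan\beta_1\,v+O(\alpha).$$
The implied constants are absolute. The term $\nabla_xA=O(P)$ has been absorbed into $Y$, using $\Phi'\ge c/2$.

The supports give two implications.

- If $\lambda>0$, then $\vartheta=1$. Indeed, $W\in[-2r,2r]$ modulo $P$, so $S_0'(W)=1$. If also $\tilde\omega_k>0$, then $\omega_k=1$, so $W$ is within $\rho r$ of $\xi_k$ modulo $P$ and $S_k'(W)=1$.
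- If $\vartheta>0$, then $W\in[-4r,4r]$ modulo $P$, so $\vartheta_*=1$.

Up to $O(\alpha)$, the directions, measured from $e$ toward $v$, are therefore as follows.

| Region | $\nabla\Gamma$ | $Y$ | $\lambda\nabla W$ |
|---|---|---|---|
| $\vartheta\le0$ | $0$ | in $[0,\beta_1]$ | absent |
| $\vartheta>0,\ \lambda=0$ | in $[0,\beta_2]$ | $\beta_1$ | absent |
| $\lambda>0$ | $\beta_2$ | $\beta_1$ | $\pi/2$ |

Each term of $\nabla G$ is thus within $\pi/6+O(\alpha)$ of $\nabla\Gamma$ in Case II, and within $\pi/4+O(\alpha)$ in Case III. Choose $\alpha$ so that this angle is at most $\min\{\theta,\pi/3\}$, and so that $Y$ and $\nabla\Gamma$ have norm at least $1/2$. By convexity of the cone, $\nabla G$ is within $\theta$ of $\nabla\Gamma$. Projecting onto $\nabla\Gamma$ gives $\|\nabla G\|\ge\Phi'(\Psi)/4$.

In all three cases, therefore, the conclusions of (b) hold on $\{H>-n\}$, and on that set
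$$\Phi'(\Psi)\ge E\quad\Longrightarrow\quad\|\nabla G\|>\varepsilon'.\tag{5}$$

**4) Scales.** We now choose $b$ and $L'$, put $D=Q\varepsilon'^2/(9L')$, and check that
$$|G-H|\le D/10,\qquad\|\nabla G\|^2\le L'D.\tag{6}$$

In Case I, take $b=1$. By (4), we may take $L'=CE\Lambda^2$, and then $|G-H|\le3E$ and $\|\nabla G\|^2\le4EL'$. Here $D=QE/(36C\Lambda^4)$, so (6) follows from the additional hypothesis on $Q$.

In the other cases, $|A_k'|\le C/\rho$ and $|A_k''|\le C/(\rho^2r)$. Hence there is $\Lambda_1=\ell^{O(1)}$, at least $1$, such that the following hold with $L_0=\Lambda_1/\rho^2$:

- the gradient of $W+A(x,W)$ is $L_0$-Lipschitz and has squared norm at most $L_0$;
- $\nabla\Psi$ is $\Lambda_1$-Lipschitz and has norm at most $4$.

Take $b=E/L_0$. In Case II we have $E\Lambda_1\le L_0$, and in Case III $\Psi$ is linear. So (4) allows $L'=CL_0$. Moreover,
$$G-H=A+c(\Psi-s)+\big(\Phi(\Psi)-c\Psi\big).$$
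Both $|G-H|$ and $\|\nabla G\|^2/L'$ are thus at most $C(1+E^2/L_0)$, while $D$ is a constant multiple of $QE^2/L_0$.

Substituting $E=c/(24\delta)$ gives, in all three cases,
$$\frac{Q/\delta}{\ell^{O(1)}}\le D\le n,\qquad\frac D\rho\ge\frac{Q\delta^{-\gamma}}{\ell^{O(1)}}.\tag{7}$$
When $Q$ is large, so are $D$ and $D/\Lambda$. Hence (6) holds in Cases II and III too. Part (a) follows. Part (b) follows because $\{G>-D/2\}\subseteq\{H>-n\}$.

**5) A simulated oracle.** Treat the output as query number $T+1$. Let $\Gamma^{[k]}$ be $\Gamma$ with $u_j=0$ for $j>k$ and, in Case II, $S_j=0$ for $j\ge k$.

Run the strategy against the following simulation, which starts in stage $1$. In Case II, a query $(x,s)$ made in stage $k$ is a *hit* if
$$H^{[k+1]}(x)-cs\in\operatorname{supp}S_k .$$
In the other cases, every query is a hit. A miss is answered with $\nabla\Gamma^{[k]}$. A hit is answered with $\nabla\Gamma^{[k+1]}$ and completes the stage. Abort if stage $k_0=\lfloor D/(10\Lambda)\rfloor<n$ is completed.

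A $k$-regular query in stage $k$ receives the true value of $\nabla\Gamma$. In Cases I and III this is Lemma 3(c). In Case II, near such a query, all $\tilde\omega_j$ are unchanged by the truncations, and they vanish for $j>k$. So $\Gamma=\Gamma^{[k+1]}$ nearby, which settles hits.

At a miss, $S_k(W)$ vanishes nearby. If $z_k\le2$ or $\|x\|\ge2R+1$, Lemma 3(c) gives $\Gamma=\Gamma^{[k]}$ nearby. Otherwise $\tilde\omega_k=1$ nearby, and both functions equal $s$.

**6) Counting stages.** Let $\mathcal F_k$ be generated by the strategy's random seed, $u_1,\dots,u_k$, and $\xi_1,\dots,\xi_{k-1}$. The simulated history up to the start of stage $k$ is $\mathcal F_k$-measurable. So is the list of remaining queries that the strategy would make if all were answered as misses. The actual queries of the stage form an initial segment of this list.

Given $\mathcal F_k$, each $u_j$ with $j>k$ is a uniform unit vector in a subspace of dimension at least $N-1-n$. By Chebyshev's inequality, a listed query fails to be $k$-regular with probability at most $36R^2n/(N-1-n)$. Take
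$$N\ge n+1+144R^2n^2(T+1).$$
Then, with probability at least $3/4$, every query is regular for its stage.

Put $\rho_1=M\rho$ in Case II and $\rho_1=1$ otherwise. Since $\xi_k$ is independent of $\mathcal F_k$ and the family $(u_j)$ jointly, each listed query is a hit with conditional probability at most $\rho_1$.

Call a stage *long* if none of its first $\lfloor1/(2\rho_1)\rfloor$ listed queries is a hit. Each stage begun is long with conditional probability at least $1/2$. A completed long stage uses at least $1/(2\rho_1)$ queries, so at most $2\rho_1(T+1)+1$ long stages begin. The expected number of stages begun is therefore at most $4\rho_1(T+1)+2$.

By (7), the assumed bound on $T$ gives $16\rho_1(T+1)+8\le k_0$. By Markov's inequality, the simulation aborts with probability at most $1/4$.

With probability at least $1/2$, then, the simulation agrees with the true run and does not abort. All $T+1$ points then satisfy $H\ge-\Lambda k_0\ge-D/10$, so by (6) they lie in $\{G>-D/4\}$.

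This event, the output $\hat w$, and the function $\Psi$ do not depend on $\zeta$. Conditionally on the event, (4) and (5) give $\|\nabla G(\hat w)\|>\varepsilon'$ with probability at least $8\delta$. This proves (c). ∎
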